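# The Optimal Rate 1/n for Degenerate Second-Order *U*-Statistics of Rapidly Mixing Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a degenerate *U*- or *V*-statistic of order two is approximated by its Gaussian chaos limit when the observations form a stationary Markov chain. The $\beta$-mixing coefficients are assumed to decay faster than every power, and the kernel to have moments of all orders. If the limit has at least five nonzero eigenvalues, we prove that the Kolmogorov distance is $O(1/n)$. No atom, Cramér condition or smoothness of the kernel is needed, and neither the rate nor the number five can be improved. This carries to Markov chains the rate obtained for independent samples by Bentkus and Götze and by Götze and Zaitsev. If, in addition, the transition density is positive and the kernel is irrational, we obtain an expansion with remainder $o(1/n)$. Applications include subsampling and the Pearson, Cramér–von Mises and symmetry tests.

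## 1. Introduction

For observations $X_1,\dots,X_n$ with common law $\mu$ and a symmetric kernel $h$, the *U*-statistic of order two [1] and its von Mises counterpart are

$$U_n(h)=\frac1{n(n-1)}\sum_{i\ne j}h(X_i,X_j),\qquad V_n(h)=\frac1{n^2}\sum_{i,j}h(X_i,X_j).$$

The kernel is degenerate when $\int h(x,y)\mu(dy)=0$ for almost every $x$. This is the situation of many goodness-of-fit statistics under the null hypothesis. The normalization is then $n$, and the limit is a weighted sum of chi-square variables.

For independent observations, the accuracy of this limit is tied to counting lattice points in ellipsoids. Esseen [2] obtained the rate $n^{-d/(d+1)}$ for quadratic forms in dimension $d$. Götze [3] reached $n^{-1+\varepsilon}$ for kernels with enough nonzero eigenvalues. Bentkus and Götze [4,5] proved the optimal rate $n^{-1}$, and Götze and Zaitsev [6] proved it for quadratic forms in every dimension $d\ge5$. See [7] for recent work on independent samples, including examples with slower rates.

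Under dependence, limit theorems and bootstrap results are given in [8,9]. Regeneration was applied to Markovian *U*-statistics in [10]. Our starting point is the work of Soukarieh and Bouzebda [11], who study the Gaussian chaos approximation and the weighted bootstrap of degenerate Markov *U*-processes, without a rate. The closest quantitative results that we know are of two kinds. Jirak [12] obtains rates up to $n^{-1/2}$ for norms of dependent sums in Hilbert spaces. The expansions of Götze and Hipp [13] yield $n^{-1}$, but in finite dimension and under a conditional Cramér condition, which excludes finite chains.

The purpose of this paper is to prove the rate $n^{-1}$ for every stationary Markov chain with superpolynomial $\beta$-mixing and every degenerate kernel with all moments whose limit has five nonzero eigenvalues. To our knowledge, this is the first such bound for dependent data without a Cramér-type condition. Our moment assumptions are stronger than those of [4–6], and our constant is not explicit.

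At large frequencies, we resample the path between fixed times, which turns the statistic into a quadratic polynomial in independent coins. From there we use the symmetrization of [3], the reduction to theta series of [6], and the Götze–Margulis inequality [14]. At small frequencies, we use a local cumulant expansion in the spirit of [15,16], with bounds that do not depend on the dimension. Dependence creates a further difficulty between these ranges: a kernel of infinite rank may have a limit of finite rank. We control the part of the kernel that disappears in the limit by a martingale argument.

Section 2 introduces the framework. Section 3 states the estimates on characteristic functions, and Section 4 the main results. Section 5 gives examples and Section 6 concludes. The proofs are in Section 7, with auxiliary results in Appendix A.

## 2. Notation and Definitions

### 2.1. Markov Chain

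Let $(X_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space $E$, with transition kernel $P$ and marginal law $\mu$. Its mixing coefficients are

$$\beta(k)=\int\sup_A|P^k(x,A)-\mu(A)|\,\mu(dx),\qquad k\ge1.$$

We put $\beta(0)=1$ and round noninteger arguments up. The letter $X'$ denotes an independent copy of the chain, and $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$. Constants $C,c>0$ may change from line to line and do not depend on $n$ or on the frequencies.

### 2.2. The *U*-Statistic Framework

To treat both statistics together, define

$$T_n=\frac1n\sum_{i,j=1}^nh(X_i,X_j)+\frac1n\sum_{i=1}^ng(X_i).$$

The choice $g=0$ gives $nV_n(h)$, and $g(x)=-h(x,x)$ gives $(n-1)U_n(h)$.

### 2.3. Gaussian Chaos Limit

The following definitions make sense under (C.1) and (C.2) below, by Lemmas A1 and A3. On $L^4(\mu)$, consider the long-run covariance

$$\sigma(f,f')=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(X_0),f'(X_k)).$$

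Let $\mathbb H$ be the Hilbert space obtained from $\sigma$ by quotient and completion, and let $W$ be an isonormal Gaussian process on $\mathbb H$. The formula

$$(\mathcal Hf)(x)=\sigma(h(x,\cdot),f)$$

defines a self-adjoint Hilbert–Schmidt operator on $\mathbb H$. Denote its nonzero eigenvalues, with multiplicity, by $\lambda_j$, and corresponding orthonormal eigenvectors by $e_j$. Set

$$T_\infty=c_h+\sum_j\lambda_j\big(W(e_j)^2-1\big),\qquad c_h=\mu(g)+\sum_{k\in\mathbb Z}\mathbb Eh(X_0,X_k).$$

We write $F_n,F$ for the distribution functions of $T_n,T_\infty$, and $\widehat F_n,\widehat F$ for their characteristic functions. Thus

$$|\widehat F(t)|=\prod_j(1+4\lambda_j^2t^2)^{-1/4}.\tag{1}$$

### 2.4. Technical Assumptions

**(C.1)** (Mixing.) $\beta(k)=O(k^{-\infty})$.

**(C.2)** (Kernel.) The kernel $h$ is measurable, symmetric and degenerate. For every $p<\infty$, we have $g\in L^p(\mu)$ and $\sup_{k\ge0}\|h(X_0,X_k)\|_p<\infty$.

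**(C.3)** (Rank.) The operator $\mathcal H$ has at least five nonzero eigenvalues.

Letting $k\to\infty$ in (C.2) shows that $h\in L^p(\mu^2)$ for all $p<\infty$.

**Remark 1.** Condition (C.1) holds for geometrically ergodic chains [17]. It also holds for aperiodic atomic chains whose return time has all moments, which is the moment assumption on return times made in [11].

## 3. Preliminary Results

Throughout this section, (C.1) and (C.2) hold. For a centered $\phi:E\to\mathbb R^d$ with all moments, put $S_n(\phi)=n^{-1/2}\sum_{i\le n}\phi(X_i)$.

**Proposition 1** (Small frequencies). *There is a function $G(t,\xi)$, independent of $n$, such that for all $n\ge1$, $t\in\mathbb R$ and $\xi\in\mathbb R^d$,*

$$\Big|\mathbb E\big[\cos(\xi\cdot S_n(\phi))e^{itT_n}\big]-\mathbb E\big[\cos(\xi\cdot W(\phi))e^{itT_\infty}\big]-\frac{G(t,\xi)}n\Big|\le C\,\frac{(1+|t|+|\xi|)^{11}}{n^{5/4}}.$$

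Taking $n=1$ gives $|G(t,\xi)|\le C(1+|t|+|\xi|)^{11}$. We write $G(t)=G(t,0)=\lim_n n(\widehat F_n(t)-\widehat F(t))$.

**Proposition 2** (Kernels with a constant limit). *If $\mathcal H=0$, then $\|T_n-c_h\|_p=O(n^{-1/2+\varepsilon})$ for all $p<\infty$ and $\varepsilon>0$.*

**Proposition 3** (Large frequencies).

*(i) If $\mathcal H$ has at least $d\ge5$ nonzero eigenvalues, then $|\widehat F_n(t)|\le Ct^{-9d/20}+O(n^{-\infty})$ for $1\le t\le\sqrt n$.*

*(ii) Under (C.3), there is $C$ such that, for every $\delta\in(0,1]$,*

$$\int_{n^{0.45}}^{\delta n}|\widehat F_n(t)|\frac{dt}t\le\frac{C\delta^{1/4}+o(1)}n.$$

*(iii) Let the components of $\phi$ be $\sigma$-orthonormal, and fix $D$. If $\Gamma$ is a function of at most $D$ of the observations and $|\xi|\le c\sqrt n$, then*

$$\big|\mathbb E[\Gamma e^{i\xi\cdot S_n(\phi)}]\big|\le\big(Ce^{-c|\xi|^2}+O(n^{-\infty})\big)\|\Gamma\|_2.$$

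**Proposition 4** (Intermediate frequencies). *Under (C.3),*

$$n|\widehat F_n(t)-\widehat F(t)|\le Ct^{-1/4}\qquad\text{for }n^{0.01}\le t\le n^{0.45}.$$

The four propositions are proved in Section 7.

## 4. Optimal Rate of Convergence

**Theorem 1.** *Under (C.1)–(C.3), there is a constant $C$, depending on the chain, $h$ and $g$, such that*

$$\sup_x|F_n(x)-F(x)|\le\frac Cn\qquad\text{for all }n\ge1.$$

**Remark 2** (Sharpness). The classical lattice obstructions show that Theorem 1 is optimal. Take $X_i$ independent and uniform on $\{-1,1\}^d$, with $h(x,y)=x\cdot y$. Then $\mathcal H$ has rank $d$, and $T_n=nV_n(h)$ differs from $(n-1)U_n(h)$ by a constant. Since $T_n\in n^{-1}\mathbb Z$, the distance is at least $c/n$ for every $d$.

Now let $d=4$ and $n=2k$ with $k$ odd. By Jacobi's formula, $k$ has $8\sum_{l\mid k}l$ representations as a sum of four squares. The local limit theorem gives $\mathbb P(T_n=2)\ge cn^{-1}\sum_{l\mid k}1/l$. The last sum is unbounded, so four eigenvalues do not suffice.

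Call $h$ *irrational* if there is no real $u$ such that

$$h(x,y)-h(x',y)-h(x,y')+h(x',y')\in u\mathbb Q\qquad\mu^4\text{-a.e.}$$

**Theorem 2.** *Assume (C.1)–(C.3). Suppose that $P(x,dy)=p(x,y)\mu(dy)$ with $p>0$ $\mu^2$-a.e., and that $h$ is irrational. Then*

$$\sup_x\Big|F_n(x)-F(x)-\frac{F^{(2)}(x)}n\Big|=o\Big(\frac1n\Big),\qquad F^{(2)}(x)=-\frac1{2\pi}\int_{\mathbb R}e^{-itx}\frac{G(t)}{it}\,dt,$$

*where the integral converges absolutely.*

When the eigenvalues are unknown, Theorem 1 gives a rate for subsampling [18]. Cut the sample into disjoint windows of length $b=\lfloor n^{1/3}\rfloor$. Let $F_n^{\rm sub}$ be the empirical distribution function of the statistics $T_b$ computed on these windows.

**Corollary 1.** *Under (C.1)–(C.3), $\sup_x|F_n^{\rm sub}(x)-F_n(x)|=O_{\mathbb P}(n^{-1/3})$.*

## 5. Applications

Condition (C.3) is easy to check when $\sigma(f,f)>0$ for every nonconstant $f$. Under (C.1), this holds for reversible chains, by the spectral theorem, and for chains with a positive transition density, by (5) below.

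In that case, the rank of $\mathcal H$ equals the rank of $h$ as an integral operator on $L^2(\mu)$. It is clearly no larger. Conversely, if it is finite, consider the residual kernel $h_0$ in the proof of Proposition 4. For each $f$, the centered function $x\mapsto\sigma(h_0(x,\cdot),f)$ has zero $\sigma$-norm and therefore vanishes. Hence $h_0(x,\cdot)$ has zero $\sigma$-norm for almost every $x$, and $h_0=0$.

In the examples, the chain satisfies (C.1) and is of one of these two types.

**Example 1** (Pearson's statistic). On $k$ states of positive mass, let $h(x,y)=\mathbf 1\{x=y\}/\mu(x)-1$. Then $nV_n(h)$ is Pearson's statistic and the rank is $k-1$. The error is $O(1/n)$ whenever $k\ge6$.

**Example 2** (Cramér–von Mises statistic). Suppose that $\mu$ has a continuous distribution function $H$ on $\mathbb R$, and let

$$h(x,y)=\int(\mathbf 1\{x\le z\}-H(z))(\mathbf 1\{y\le z\}-H(z))\,dH(z).$$

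This kernel is bounded and has infinite rank. Theorem 1 applies, for instance, to the output of a stationary, geometrically ergodic Metropolis–Hastings algorithm.

**Example 3** (Symmetry test). Take $h(x,y)=K(x-y)-K(x+y)$ with $K$ a centered Gaussian density. This is the kernel of [11, Example 1] with a fixed bandwidth. If $\mu$ is symmetric with infinite support, then $h$ is degenerate and has infinite rank. The test based on the quantiles of $F$ has level error $O(1/n)$.

## 6. Conclusions

For stationary chains with superpolynomial mixing and kernels with all moments, Markov dependence changes the weights of the chi-square limit, but not the optimal rate or the number of eigenvalues needed for it. We have not determined the weakest moment and mixing conditions. Nonstationary starts, kernels of higher order and suprema over classes of kernels are also left open.

## 7. Mathematical Development

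### Proof of Proposition 1

**Step 1. Reduction.** We may assume $\mu(g)=0$. It suffices to treat the simple kernels of Lemma A3, with a constant depending only on $\beta$ and the moment bounds of $h,g,\phi$. Indeed, along an approximating sequence the values $G(t,\xi)$ are then bounded, and we pass to the limit along a subsequence.

For a simple kernel, choose a centered finite-dimensional vector $\psi$ of functions, a symmetric bilinear form $q$ and linear maps $\ell,B$ such that

$$h(x,y)=q(\psi(x),\psi(y)),\qquad g=\ell(\psi),\qquad\phi=B\psi.$$

Put $Y_i=\psi(X_i)$ and $S=S_n(\psi)$. Let $Z=W(\psi)$ be independent of the chain, with covariance $\Sigma$. We must expand $\mathbb Ef_a(S)$ at $a=n^{-1/2}$, where

$$f_a(v)=\cos(\xi\cdot Bv)\exp\{it(q(v,v)+a\ell(v))\}.$$

**Step 2. Bounds free of the dimension.** Call $y$ an *admissible direction* if $y=\psi(x)$, where $x$ is a coordinate of the chain or of one of countably many independent copies. Call $v$ an *admissible point* if

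$$v=\alpha Z+\alpha'S+\sum_bc_by_b,\qquad|\alpha|,|\alpha'|\le1,\quad\sum_b|c_b|\le3,$$

with deterministic coefficients and finitely many admissible $y_b$. Set

$$\|f\|_{(r)}=\max_{k\le r}\ \sup\big\|D^kf(v)[y_1,\dots,y_k]\big\|_2,$$

where the supremum is over admissible points and directions.

The variables $q(y,y')$, $\ell(y)$, $By$ and $q(y,v)$ are bounded in every $L^p$. For $q(y,S)$, this is Lemma A2. Given $x$, the variable $q(y,Z)$ is Gaussian with variance at most $C\|h(x,\cdot)\|_4^2$. Consequently, with $\tau=1+|t|+|\xi|$,

$$\|f_a\|_{(r)}\le C_r\tau^r\qquad(|a|\le1).$$

Say that a tensor $K$ of order $k$ has *size* at most $s$ if, for every $k$-linear form $\mathcal L$,

$$|\langle K,\mathcal L\rangle|\le s\sup\|\mathcal L[y_1,\dots,y_k]\|_2,$$

with the supremum over admissible directions. Write $Kf=\langle K,D^kf\rangle$. By duality in $L^2$, taking the directions for $K$ from unused copies of the chain, we get $\|Kf\|_{(r)}\le s\|f\|_{(r+k)}$.

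By Lemma A1(b), the joint cumulant $\kappa(Y_{i_1},\dots,Y_{i_k})$ has size at most $C\beta(w/(k-1))^{1/2}$, where $w$ is the diameter of the indices. Each pattern of indices has $(n-w)_+$ translates in $[1,n]$. The cumulants $\kappa_k$ of $S$ therefore satisfy, in the sense of size,

$$\kappa_2=\Sigma+\frac{K_2}n+O(n^{-2}),\qquad\kappa_3=\frac{K_3}{\sqrt n}+O(n^{-3/2}),\qquad\kappa_4=\frac{K_4}n+O(n^{-2}).\tag{2}$$

Here $K_2=-\sum_j|j|\kappa(Y_0,Y_j)$ and $K_k=\sum\kappa(Y_0,Y_{j_2},\dots,Y_{j_k})$ for $k=3,4$. These tensors have bounded size and do not depend on $n$.

**Step 3. Cumulant expansion.** Let $S_u=uS+\sqrt{1-u^2}Z$ for $u\in[0,1]$. Fix $i$ and put

$$M=n^{1/16},\qquad\epsilon=\frac M{\sqrt n},\qquad U=\frac1{\sqrt n}\sum_{1\le j\le n,\ |j-i|\le M}Y_j,\qquad V=S_u-uU.$$

Every point of the segment from $V$ to $S_u$ is admissible. Taylor's formula with integral remainder gives

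$$\mathbb E\,Df(S_u)[Y_i]=\sum_{r=0}^3\frac{u^r}{r!}\mathbb E\,D^{r+1}f(V)[Y_i,U^r]+O(\epsilon^4\|f\|_{(5)}),$$

where $U^r$ stands for $r$ arguments equal to $U$. Write $\Xi=D^{r+1}f(V)$. In the moment–cumulant formula, single out the block containing $Y_i$:

$$\mathbb E\,\Xi[Y_i,U^r]=\sum_{k=0}^r\binom rk\Big\{\big\langle\kappa(Y_i,U^k),\mathbb E\,\Xi[\,\cdot\,,U^{r-k}]\big\rangle+\big\langle\kappa(Y_i,U^k,\Xi),\mathbb EU^{\otimes(r-k)}\big\rangle\Big\}.$$

In the last term, all vector arguments are contracted with $\Xi$.

Expand that term into cumulants $\kappa(Y_i,Y_{j_1},\dots,Y_{j_k},\Xi)$, with $k\le3$. The numbers $0,|j_1-i|,\dots,|j_k-i|,M$ leave a gap of length at least $M/4$. Moreover, $\Xi$ depends only on $Z$ and on times farther than $M$ from $i$. By Lemma A1(b), the term is $O(n^{-\infty})\|f\|_{(5)}$.

Collect the other terms according to $k$ and apply Taylor's formula in reverse. Since $\kappa(Y_i,U^k)$ has size $O(\epsilon^k)$ and $\mathbb EY_i=0$,

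$$\mathbb E\,Df(S_u)[Y_i]=\sum_{k=1}^3\frac{u^k}{k!}\big\langle\kappa(Y_i,U^k),\mathbb ED^{k+1}f(S_u)\big\rangle+O(\epsilon^4\|f\|_{(5)}).$$

Replacing $U$ by $S$ changes these cumulants by tensors of size $O(n^{-\infty})$. Sum over $i$ and divide by $\sqrt n$. As $\sqrt n\,\epsilon^4=n^{-5/4}$,

$$\mathbb E\,Df(S_u)[S]=\sum_{k=1}^3\frac{u^k}{k!}\mathbb E\,\kappa_{k+1}f(S_u)+O(n^{-5/4}\|f\|_{(5)}).\tag{3}$$

**Step 4. Interpolation.** Gaussian integration by parts, (2) and (3) yield

$$\frac d{du}\mathbb Ef(S_u)=\mathbb E\Big[\Big(\frac{u^2K_3}{2\sqrt n}+\frac{uK_2}n+\frac{u^3K_4}{6n}\Big)f(S_u)\Big]+O(n^{-5/4}\|f\|_{(5)}).$$

Integrate this identity, and apply it again to $K_2f$, $K_3f$, $K_4f$ and $K_3^2f$. We obtain

$$\mathbb Ef(S)=\mathbb Ef(Z)+\frac{\mathbb EK_3f(Z)}{6\sqrt n}+\frac1n\mathbb E\Big[\Big(\frac{K_2}2+\frac{K_4}{24}+\frac{K_3^2}{72}\Big)f(Z)\Big]+O\Big(\frac{\|f\|_{(11)}}{n^{5/4}}\Big).\tag{4}$$

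For $f=f_a$, write the three main terms as $H_0(a)+n^{-1/2}H_1(a)+n^{-1}H_2(a)$. Since $\partial_a^jf_a=(it\ell)^jf_a$, the first three derivatives of these functions are $O(\tau^9)$ on $[-1,1]$. Since $f_a(-v)=f_{-a}(v)$, the function $H_0$ is even and $H_1$ is odd. Expanding at $a=0$ proves the proposition, with $G=H_0''(0)/2+H_1'(0)+H_2(0)$. ∎

### Proof of Proposition 2

We use the martingale decomposition of [19]. For centered $f$, Hölder's inequality gives $\|P^jf\|_p\le C\beta(j)^{1/(2p)}\|f\|_{2p}$. Hence $u_f=\sum_{j\ge1}P^jf$ satisfies $\|u_f\|_p\le C\|f\|_{2p}$. Moreover,

$$\sigma(f,f')=\mathbb E[D_fD_{f'}],\qquad D_f=f(X_0)+u_f(X_0)-u_f(X_{-1}).\tag{5}$$

If $\sigma(f,f)=0$, then $D_f=0$. Sums of $f(X_i)$ over intervals then telescope, and have $L^p$ norm at most $C\|f\|_{2p}$.

Lemma A2 disposes of the term in $g$, so assume $g=0$. Let $J=nT_n$. Lemma A1 gives $\mathbb EJ=nc_h+O(1)$. Let $\mathbb E_k$ denote conditional expectation given $(X_i)_{i\le k}$, and put $\mathcal P_k=\mathbb E_k-\mathbb E_{k-1}$. For $i\le j$ and $k\le j$,

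$$\|\mathcal P_kh(X_i,X_j)\|_p=O\big((1+j-k)^{-\infty}\big).\tag{6}$$

To see this, put $\eta=h(X_i,X_j)$ and $l=\max(i,k)$. If $j-l\ge(j-k)/2$, use degeneracy and Lemma A1 to get

$$\|\mathbb E_l\eta\|_2^2=\mathbb E[\eta\,\mathbb E_l\eta]\le C\beta(j-l)^{1/2}.$$

Otherwise $i-k>(j-k)/2$, and $\|\mathbb E_k\eta-\mathbb E\eta\|_2^2\le C\beta(i-k)^{1/2}$. Interpolation with the higher moments proves (6).

Let $M=\lceil n^{\varepsilon/2}\rceil$. By (6), $\sum_{k\le0}\|\mathcal P_kJ\|_p\le C$. For $1\le k\le n$, the terms of $J$ with both indices at least $k-M$ contribute $O(M)$ to $\|\mathcal P_kJ\|_p$. The other terms contribute twice

$$J_k=\sum_{1\le i<k-M}\ \sum_{j=k}^n\mathcal P_kh(X_i,X_j).$$

If $k>n-M$, Lemma A2 gives $\|J_k\|_p\le CM\sqrt n$.

If $k\le n-M$, extend the inner sum to infinity, at a cost $O(n^{-\infty})$. It becomes $D(X_i;X_{k-1},X_k)$, where, with $h_x=h(x,\cdot)$,

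$$D(x;y,y')=\sum_{j\ge0}\big(P^jh_x(y')-P^{j+1}h_x(y)\big).$$

This series converges absolutely, with bounded $L^p$ norms, both under the true law and when $x$ is independent of $(y,y')$. The function $D'=D(\,\cdot\,;X'_{-1},X'_0)$ is centered. By (5) and (A1),

$$\mathbb E\,\sigma(D',D')=\sum_{l\in\mathbb Z}\mathbb E\,\sigma(h_{X_0},h_{X_l})=\|\mathcal H\|_{HS}^2=0.$$

Thus $\sum_{1\le i<k-M}D'(X_i)$ telescopes and is bounded in $L^p$. Apply Lemma A1(a) to its $p$th power, across the gap of length $M$. This gives $\|J_k\|_p\le C$.

Finally, Burkholder's inequality gives, for $p\ge2$,

$$\|J-\mathbb EJ\|_p^2\le C\sum_{k\le n}\|\mathcal P_kJ\|_p^2\le CnM^3.\qquad∎$$

### Proof of Proposition 3

**Step 1. Doubling the path.** Fix an integer $L\ge2$, to be chosen below. Given the skeleton $(X_{jL})_j$, the portions of the path in the cells $C_j=\{jL+1,\dots,(j+1)L-1\}$ are independent. Let $X^0,X^1$ be copies of the chain that share the skeleton and are conditionally independent given it. Put

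$$\Delta_j=\sum_{i\in C_j}(\delta_{X_i^1}-\delta_{X_i^0}).$$

Group $k$ consists of the doubled cells $kd,\dots,kd+d-1$. Let $m$ be the largest even integer not exceeding $n/(3dL)$. The groups $0\le k<m$ are called *left*, and the groups $2m\le l<3m$ are called *right*.

Attach an independent fair coin $\varepsilon_j\in\{0,1\}$ to each cell of these groups. The path that follows $X^{\varepsilon_j}$ on those cells, and $X^0$ elsewhere, has the law of $X$. We compute $T_n$ on this path and set

$$\Psi(s)=\mathbb E[e^{isnT_n}\mid X^0,X^1],\qquad A_{kl}=\big(h(\Delta_{kd+a},\Delta_{ld+b})\big)_{0\le a,b<d},$$

where $h(\Delta,\Delta')=\iint h\,d\Delta\,d\Delta'$. Then $\widehat F_n(t)=\mathbb E\Psi(t/n)$.

**Step 2. Most matrices are well conditioned.** We first record a concentration property.

(∗) *Suppose that two independent groups have a given measurable property with probability $p_0$, and let $p_1<p_0$. With probability $1-O(n^{-\infty})$, at least $p_1m^2$ left–right pairs have that property.*

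To prove it, split both ranges of groups into residue classes modulo $w=\lfloor\sqrt m\rfloor$. The doubled process has the Markov property at skeleton times. Hence the groups in a left class and a right class are jointly within $Cm\beta(w-1)$ of independent groups in total variation. For independent groups, the bounded differences inequality bounds the probability of a proportion below $p_1$ by $e^{-c\sqrt m}$. A union bound over the $w^2$ pairs of classes proves (∗).

Next let $L\to\infty$, and remove $\lfloor L^{1/4}\rfloor$ points from each end of each cell. The $2d$ remaining pieces of a group are conditionally independent given the skeleton. Each is within $C\beta(\lfloor L^{1/4}\rfloor)$ of being independent of the skeleton. They are therefore asymptotically independent stationary paths. By the central limit theorem [19], for every centered vector $\psi$ with all moments,

$$\big(L^{-1/2}\Delta_a(\psi)\big)_{0\le a<d}\ \Rightarrow\ \big(\sqrt2\,W_a(\psi)\big)_{0\le a<d},\tag{7}$$

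where the $W_a$ are independent copies of $W$.

For two independent groups, the matrix $A$ consequently satisfies

$$A/L\ \Rightarrow\ \Big(2\sum_j\lambda_jW_a(e_j)W'_b(e_j)\Big)_{a,b}.$$

This follows from (7) for simple kernels, and from Lemma A3 and (A2) in general. Given $W'$, the rows of the limit are independent Gaussian vectors. Their covariance is almost surely invertible when $\mathcal H$ has rank at least $d$, so the limit is almost surely invertible.

Call $A$ *good* if $\|A\|,\|A^{-1}\|\le R_0$. Choose $L$, and then $R_0$, so that this has probability at least $0.95$. By (∗), outside an event of probability $O(n^{-\infty})$, the set $\mathcal G$ of good pairs has at least $0.9m^2$ elements.

**Step 3. Symmetrization.** Let $\boldsymbol\varepsilon_k$ and $\boldsymbol\varepsilon'_l$ be the vectors of coins of the left and right groups. Given $X^0,X^1$,

$$nT_n=Q_1(\boldsymbol\varepsilon)+Q_2(\boldsymbol\varepsilon')+2\sum_{k,l}\boldsymbol\varepsilon_k^{\top}A_{kl}\boldsymbol\varepsilon'_l$$

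for some functions $Q_1,Q_2$. Let $\boldsymbol\eta$ be the difference of two independent copies of $\boldsymbol\varepsilon$. The Cauchy–Schwarz inequality in $\boldsymbol\varepsilon'$, followed by Hölder's inequality over $l$, gives

$$|\Psi(s)|^2\le\mathbb E_{\boldsymbol\eta}\prod_{l,b}\Big|\cos\Big(s\sum_k(A_{kl}^\top\boldsymbol\eta_k)_b\Big)\Big|\le\prod_l\Big(\mathbb E_{\boldsymbol\eta}\prod_b\cos^m\Big(s\sum_k(A_{kl}^\top\boldsymbol\eta_k)_b\Big)\Big)^{1/m}.$$

Let $N\in\mathbb Z^d$ have independent $\operatorname{Bin}(m,1/2)-m/2$ coordinates, so that $\cos^mx=\mathbb Ee^{2ixN_b}$. After integrating out $\boldsymbol\eta$, the last expectation equals $\mathbb E_N\prod_{k,a}\cos^2(s(A_{kl}N)_a)$. Hölder's inequality over $k$ now yields

$$|\Psi(s)|\le\prod_{k,l}\theta_m(sA_{kl})^{1/(2m^2)},\qquad\theta_m(A):=\mathbb E\prod_a\cos^{2m}\big((AN)_a\big)\le1.\tag{8}$$

On the event of Step 2, the inequality of arithmetic and geometric means gives, for $0<\omega\le1$,

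$$|\Psi(s)|^\omega\le\frac1{|\mathcal G|}\sum_{(k,l)\in\mathcal G}\theta_m(sA_{kl})^{9\omega/20}.\tag{9}$$

**Step 4. Conclusion.** Use (9) with $\omega=1$, and recall that $m\asymp n$. Part (i) follows from Lemma A4(a).

For (ii), take $d=5$. By Lemma A4(a), the range $n^{0.45}\le t\le nm^{-1/2}$ contributes $O(n^{-0.45\cdot9/4})=o(1/n)$. By Lemma A4(b), the rest contributes at most $C\delta^{1/4}/n$. The exceptional event contributes $O(n^{-\infty})$.

For (iii), use groups of size $d=\dim\phi$, and call a group good if the matrix $(\Delta_{kd+a}(\phi_b))_{a,b}$ is good. By (7) and (∗), for suitable $L,R_0$, at least $m/2$ left groups are good with probability $1-O(n^{-\infty})$. At most $D$ of them contain an argument of $\Gamma$. Integrating the coins of each other good group produces a factor of modulus

$$\prod_a\Big|\cos\frac{\xi\cdot\Delta_{kd+a}(\phi)}{2\sqrt n}\Big|\le e^{-c|\xi|^2/n}\qquad(|\xi|\le c\sqrt n).$$

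Multiplying these factors proves (iii). ∎

### Proof of Proposition 4

If $\mathcal H$ has infinite rank, use (1) and Proposition 3(i) with $d=300$.

Suppose now that the rank is $d$, with $5\le d<\infty$. The function $\phi_j(x)=\lambda_j^{-1}\sigma(h(x,\cdot),e_j)$ represents $e_j$. It is centered and has all moments, since $|\phi_j(x)|\le C\|h(x,\cdot)\|_4$. The kernel

$$h_0=h-\sum_{j\le d}\lambda_j\,\phi_j\otimes\phi_j$$

satisfies (C.2), and its operator is zero. With $S=S_n(\phi)$, $Q(v)=\sum\lambda_jv_j^2$ and $c_0=c_h-\sum\lambda_j$, Proposition 2 gives

$$T_n=c_0+Q(S)+R,\qquad T_\infty=c_0+Q(W(\phi)),\qquad\|R\|_p=O(n^{-1/2+\varepsilon}).$$

Put $\rho=n^{1/(400(d+11))}$. Let $\chi$ be smooth, even, compactly supported and equal to one on the unit ball. Write

$$\chi(v/\rho)e^{itQ(v)}=\int w(\xi)e^{i\xi\cdot v}d\xi.$$

The function $w$ is even. It is the convolution of a function of bounded $L^1$ norm with the Fourier transform of $e^{itQ}$, so $|w|\le Ct^{-d/2}$. Integration by parts also gives $|w(\xi)|\le C_A\rho^d(t\rho/|\xi|)^A$ for every integer $A\ge0$. Since $\mathbb P(|S|>\rho)=O(n^{-\infty})$ by Lemma A2,

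$$e^{-itc_0}\big(\widehat F_n(t)-\widehat F(t)\big)=\int w(\xi)\Big(\mathbb E[e^{i\xi\cdot S}e^{itR}]-e^{-|\xi|^2/2}\Big)d\xi+O(n^{-\infty}).$$

The region $|\xi|>n^{0.47}$ contributes $O(n^{-\infty})$, because $t\rho\le n^{0.46}$.

For $\rho<|\xi|\le n^{0.47}$, expand $e^{itR}$ to any fixed order $k$. The remainder has expectation at most $(t\|R\|_k)^k\le Cn^{-0.04k}$. Each power $R^j$ is a sum of polynomially many terms of bounded $L^2$ norm, each involving at most $2j$ observations. By Proposition 3(iii), this region also contributes $O(n^{-\infty})$.

On $|\xi|\le\rho$, the evenness of $w$ allows us to replace $e^{i\xi\cdot S}$ by $\cos(\xi\cdot S)$. For $t\ge1$,

$$e^{itR}=1+t(e^{iR}-1)+O(t^2R^2).$$

Apply Proposition 1 to the pair $(h_0,g)$ at the frequencies $0$ and $1$. Since $\mathbb ER^2\le C\rho/n$, it gives

$$\mathbb E[\cos(\xi\cdot S)e^{itR}]=e^{-|\xi|^2/2}+O(t^2\rho^{11}/n).$$

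This region therefore contributes at most $Ct^{2-d/2}\rho^{d+11}/n$. Finally, $t^{2-d/2}\le t^{-1/2}$ and $\rho^{d+11}=n^{1/400}\le t^{1/4}$. ∎

### Proof of Theorem 1

The key observation is that $G$ does not depend on $n$, so we may choose $n$ in terms of $t$. For $t\ge2$, Propositions 1 and 4 with $n=\lfloor t^{100}\rfloor$ give $|G(t)|\le Ct^{-1/4}$.

For $0<t\le2$, the crude bound $\mathbb E|T_n|\le Cn$ gives $|\widehat F_n(t)-\widehat F(t)|\le Cnt$. Hence $|G(t)|\le Cn^2t+Cn^{-1/4}$, and $n=\lceil t^{-4/9}\rceil$ gives $|G(t)|\le Ct^{1/9}$. Thus

$$\int_0^\infty|G(t)|\frac{dt}t<\infty.\tag{10}$$

We claim that, for every fixed $b\ge1$,

$$\int_0^{bn}\Big|\widehat F_n(t)-\widehat F(t)-\frac{G(t)}n\Big|\frac{dt}t\le\int_{n^{0.45}}^{bn}|\widehat F_n(t)|\frac{dt}t+o\Big(\frac1n\Big).\tag{11}$$

On $(0,n^{-3}]$, use the crude bound and (10). On $[n^{-3},n^{0.01}]$, Proposition 1 gives $O(n^{-1.14}\log n)$. On $[n^{0.01},n^{0.45}]$, use Proposition 4 and (10). Beyond $n^{0.45}$, use (10) and the bound $|\widehat F(t)|\le Ct^{-5/2}$ from (1). This proves (11).

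Esseen's inequality [2,20] states that, if $H$ has bounded variation, a bounded derivative and limits $0,1$ at $\mp\infty$, then

$$\sup_x|F_n(x)-H(x)|\le C\int_0^T|\widehat F_n(t)-\widehat H(t)|\frac{dt}t+\frac{C\sup|H'|}T.\tag{12}$$

Here $\widehat H$ is the Fourier–Stieltjes transform and $C$ is absolute. By (1), $F$ has a bounded density. Take $H=F$ and $T=n$, and combine (10), (11) and Proposition 3(ii). ∎

### Proof of Theorem 2

Use the construction of Proposition 3 with $d=5$. Since $p>0$, the joint law of the points in two independent groups is equivalent to a power of $\mu$. Under that product measure, two diagonal entries of $A$ are independent and identically distributed.

Suppose that these entries were almost surely linearly dependent over $\mathbb Q$. By Fubini's theorem, $h(\Delta,\Delta')\in u\mathbb Q$ almost surely for some $u$. Resample one point of $\Delta$ and one of $\Delta'$, and take the second difference. This contradicts the irrationality of $h$. Hence, with positive probability, $A$ has two entries with an irrational ratio.

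Fix such an $A$ and $s>0$. Some entry $sA_{ab}$ lies outside $\pi\mathbb Q$. For every integer $j\ne0$,

$$|\mathbb Ee^{2ijs(AN)_a}|\le|\cos(jsA_{ab})|^m\to0.$$

So $s(AN)_a$ becomes equidistributed modulo $\pi$, and $\theta_m(sA)\to0$.

This convergence is monotone along even $m$. Indeed, $\theta_m(sA)=\mathbb Ee^{2isN'^\top AN}$, where $N'$ is an independent centered binomial vector with parameter $2m$. Integrating out either vector gives a product of even powers of cosines, which decreases with the parameter of that vector. By Dini's theorem, the convergence is uniform for $s\in[\delta,b]$, where $0<\delta<1\le b$.

By Egorov's theorem, it is also uniform over a set of matrices of positive probability. Then (∗) and (8) give numbers $\epsilon_n\to0$ such that $\sup_{[\delta,b]}|\Psi|\le\epsilon_n$ with probability $1-O(n^{-\infty})$. Write $|\Psi|=|\Psi|^{0.1}|\Psi|^{0.9}$, and use (9) with $\omega=0.9$. Lemma A4(b) applies because $5\cdot0.405>2$, and gives

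$$\int_{\delta n}^{bn}|\widehat F_n(t)|\frac{dt}t\le\frac{C_b\,\epsilon_n^{0.1}}n+O(n^{-\infty}).$$

Together with Proposition 3(ii), and letting $\delta\to0$, this shows that the left side of (11) is $o(1/n)$ for each $b$.

Choose a smooth $G_\varepsilon$, compactly supported away from zero, with $G_\varepsilon(-t)=\overline{G_\varepsilon(t)}$ and $\int|G-G_\varepsilon|\,dt/|t|\le\varepsilon$. The corresponding $F_\varepsilon^{(2)}$ is a Schwartz function within $\varepsilon$ of $F^{(2)}$. Apply (12) with $H=F+F_\varepsilon^{(2)}/n$ and $T=bn$:

$$\limsup_n\ \sup_x\big|n(F_n(x)-F(x))-F^{(2)}(x)\big|\le C\varepsilon+C/b.$$

Let $\varepsilon\to0$ and $b\to\infty$. ∎

### Proof of Corollary 1

The even-numbered windows are within $n\beta(b)=o(1)$ of independent windows in total variation, and so are the odd-numbered ones. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|F_n^{\rm sub}-F_b|=O_{\mathbb P}(\sqrt{b/n})$. Theorem 1 gives $\sup|F_b-F_n|\le C/b$. ∎

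## Appendix A

We assume (C.1) and (C.2). The first two lemmas are variants of the estimates of Yoshihara [21].

**Lemma A1.** *Let $I$ be an interval. Suppose that each of the random elements $\eta_1,\dots,\eta_r$ is either a function of $(X_i)_{i\in I}$, or a function of the coordinates at distance at least $k$ from $I$ and of independent auxiliary variables. Suppose that both kinds occur.*

*(a) Making the two kinds independent changes $\mathbb E\Phi(\eta_1,\dots,\eta_r)$ by at most $C\beta(k)^{1/2}$ times the larger of the $L^2$ norms of $\Phi$ under the two laws.*

*(b) For a partition $\mathcal Q$ of $\{1,\dots,r\}$, let $\mathbb P_{\mathcal Q}$ be the product of the laws of its blocks. The cumulant measure $\mathfrak m=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\,\mathbb P_{\mathcal Q}$ satisfies*

$$\Big|\int\Phi\,d\mathfrak m\Big|\le C_r\beta(k)^{1/2}\max_{\mathcal Q}\|\Phi\|_{L^2(\mathbb P_{\mathcal Q})}.$$

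**Proof.** The two laws in (a) are within $C\beta(k)$ in total variation. The cumulant measure is Lipschitz in the joint law and vanishes when the two kinds are independent, so its total variation is at most $C_r\beta(k)$. In both cases, apply the Cauchy–Schwarz inequality with respect to the total variation measure. ∎

**Lemma A2.** *Let $x$ be a coordinate of the chain or an independent variable with law $\mu$. If $|I|\le n$, then $\|\sum_{j\in I}h(x,X_j)\|_p\le C_p\sqrt n$. The same holds for $\sum_{j\in I}\phi(X_j)$ when $\phi$ is centered and has all moments.*

**Proof.** Take $p$ even and expand the $p$th power. For a tuple $(j_1,\dots,j_p)$, measure the distance from each index to the nearest other one, counting the time of $x$ among the others if there is one. Let $k$ be the largest of these distances. By centering and Lemma A1(a), the corresponding term is at most $C\beta(k)^{1/2}$.

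Link indices at distance at most $k$. Every component not containing the time of $x$ has at least two elements. There are therefore at most $Cn^{p/2}(k+1)^p$ such tuples. Sum over $k$. ∎

Call a kernel *simple* if it is a symmetric bilinear form in finitely many bounded centered functions.

**Lemma A3.** *There are simple kernels $h_j$ such that $\sup_k\|(h_j-h)(X_0,X_k)\|_p\to0$ for every $p<\infty$. The operator $\mathcal H$ is self-adjoint, and*

$$\|\mathcal H\|_{HS}^2=\sum_{k,l\in\mathbb Z}\mathbb E[h(X_0,X'_0)h(X_k,X'_l)]\le C\|h\|_{L^4(\mu^2)}^2,\tag{A1}$$

$$\Big\|\sum_{i,j=1}^Lh(X_i,X'_j)\Big\|_2\le CL\|h\|_{L^4(\mu^2)}.\tag{A2}$$

*In particular, the limits $T_\infty$ associated with $h_j$ converge in $L^2$ to the one associated with $h$.*

**Proof.** Consider the finite symmetric measure

$$\nu=\mu^2+\sum_{k\in\mathbb Z}(1+k^2)^{-1}\operatorname{Law}(X_0,X_k).$$

Lemma A1(a) and (C.1) give $\sup_k\|\Phi(X_0,X_k)\|_p\le C\|\Phi\|_{L^{2p}(\nu)}$. Take the conditional expectations of $h$ under $\nu$ along products of increasing finite partitions that generate the Borel sets. They converge to $h$ in every $L^p(\nu)$. Their $\mu$-marginals tend to zero in every $L^p(\mu)$, so centering them in both variables gives the $h_j$.

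By Lemma A1(a), the $(k,l)$ term in (A1) is at most $C\beta(\max(|k|,|l|))^{1/2}\|h\|_4^2$ in absolute value. This proves the inequalities in (A1) and (A2). For simple kernels, self-adjointness and the identity in (A1) are matrix identities. They pass to the limit because $|\mathcal Hf(x)|\le C\|h(x,\cdot)\|_4\|f\|_{\mathbb H}$. Lemma A1(a) also gives $c_{h_j}\to c_h$. ∎

For a lattice $\Lambda\subset\mathbb R^{2d}$, let $\alpha(\Lambda)$ be the supremum of the inverse covolumes of its sublattices of all ranks, the zero sublattice having covolume one. Let $SL(2,\mathbb R)$ act on pairs $(v,w)\in\mathbb R^d\times\mathbb R^d$. Write $\mathsf D_r(v,w)=(rv,w/r)$ and $\mathsf U_s(v,w)=(v+sw,w)$, and let $\mathsf K_\vartheta$ be the rotation of angle $\vartheta$. The following result is also the main arithmetic input of [6].

**Theorem A1** (Götze–Margulis; see [14]). *If $\gamma d>2$, then for every unimodular lattice $\Lambda\subset\mathbb R^{2d}$ and every $r\ge1$,*

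$$\int_0^{2\pi}\alpha(\mathsf D_r\mathsf K_\vartheta\Lambda)^\gamma d\vartheta\le C_{\gamma,d}\,\alpha(\Lambda)^\gamma r^{\gamma d-2}.$$

By rescaling, the bound holds uniformly for lattices whose covolume is bounded above and below. The next argument follows [6].

**Lemma A4.** *Fix $R_0,b\ge1$ and $\gamma>2/d$. Uniformly over $d\times d$ matrices with $\|A\|,\|A^{-1}\|\le R_0$, the function in (8) satisfies:*

*(a) $\theta_m(sA)\le C(ms)^{-d}$ for $0<s\le m^{-1/2}$;*

*(b) $\displaystyle\int_{m^{-1/2}}^{s_1}\theta_m(sA)^\gamma\frac{ds}s\le\frac{Cs_1^{\gamma d-2}}m$ for $m^{-1/2}\le s_1\le b$.*

**Proof.** Put $r=\sqrt m$ and $\Lambda=\pi\mathbb Z^d\times A\mathbb Z^d$. We have

$$\mathbb P(N=x)\le Cr^{-d}e^{-|x|^2/m},\qquad\cos^{2m}z\le e^{-m\operatorname{dist}(z,\pi\mathbb Z)^2}.$$

By Minkowski's theory of successive minima, a lattice $\Lambda'$ has at most $C\varrho^{2d}\alpha(\Lambda')$ points of norm at most $\varrho$, for $\varrho\ge1$. Therefore

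$$\theta_m(sA)\le Cr^{-d}\sum_{z\in\mathsf D_r\mathsf U_s\Lambda}e^{-c|z|^2}\le Cr^{-d}\alpha(\mathsf D_r\mathsf U_s\Lambda).$$

For $0<s\le b$, let

$$\Lambda_s=\mathsf D_{1/s}\mathsf U_s\Lambda=\{(\pi y/s+Ax,\ sAx):x,y\in\mathbb Z^d\}.$$

A vector $(v,w)\in\Lambda_s$ satisfies $sv-w=\pi y$, and $v=Ax$ when $y=0$. Every nonzero vector thus has norm at least $c$, so $\alpha(\Lambda_s)\le C$.

If $rs\le1$, then $\alpha(\mathsf D_r\mathsf U_s\Lambda)=\alpha(\mathsf D_{rs}\Lambda_s)\le C(rs)^{-d}$. This proves (a).

If $rs\ge1$ and $u\in[0,1]$, then

$$\mathsf D_r\mathsf U_{s+s^2u}\Lambda=\mathsf D_{rs}\mathsf U_u\Lambda_s.$$

Factor $\mathsf U_u$ as a bounded lower triangular matrix times the rotation of angle $-\arctan u$. The triangular factor and its inverse remain bounded after conjugation by $\mathsf D_{rs}$. Theorem A1 gives

$$\int_s^{s+s^2}\theta_m(s'A)^\gamma\frac{ds'}{s'}\le Cs\,r^{-\gamma d}(rs)^{\gamma d-2}\le\frac Cm\int_s^{s+s^2}(s')^{\gamma d-3}\,ds'.$$

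Cover $[1/r,s_1]$ by consecutive intervals of this form. They lie in $(0,(1+b)s_1]$, and summing proves (b). ∎
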